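# Optimal graph subsampling for spectral approximation and multi-hop message passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Node labeling methods pass messages over many hops of a large graph. Huang, Luo, Babanezhad and Sun (2025) proposed subsampling the edges of high-degree nodes, and stated additive bounds on the resulting spectral error. We strengthen these to relative and multi-hop guarantees, and determine how much of the graph they require. On any unweighted graph, $O(n/\epsilon^2+n\sqrt{k\log n}/\epsilon)$ adjacency-list probes give an unbiased subgraph that preserves the PageRank system with horizon $k$ within a factor $1\pm\epsilon$. The same number of probes gives all walk matrices of up to $k$ hops within $\epsilon$ in operator norm, even on Eulerian directed graphs, where existing sampling bounds give $O(nk^2\log n/\epsilon^2)$. We prove matching lower bounds, including the factor $\sqrt{\log n}$.

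## 1 Introduction

Methods built on personalized PageRank (PPR) are slowed by *influencers*, the nodes of very high degree. Huang et al. (2025) subsample each influencer down to about $\bar q$ edges. Their Theorem 3.1 states an additive tail bound for one quadratic form of the normalized Laplacian, and its corollary states a uniform additive bound.

These statements leave three problems.

First, the tail bound does not improve with the sampling budget, and the uniform bound cannot hold for that sampler. If a star with $n-1$ leaves keeps $s$ edges, with any weights, then the center's row alone gives normalized error at least $\sqrt{1-s/(n-1)}$. The sampler must therefore change, and the budget must be counted per node on average.

Second, additive error is amplified in use. Passing messages over $k$ hops can multiply it by $k$.

Third, there is no indication of how many samples are necessary.

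**Contributions.** We address all three. Let $\mu\in(0,1]$ be the regularization of the PPR system, so that $k=1/\mu$ is its horizon.

- We give an unbiased sampler that controls every degree with certainty and has relative error $\epsilon$ for $L+\mu D$. With $q\ge C/\epsilon^2$ samples per node, the failure probability decays as $\exp(-c\mu\epsilon^2q^2)$ (Theorem 3.1).
- We extend the guarantee to directed graphs and to all powers of the walk matrix, at the same probe cost (Theorem 4.1). This needs a second sampler, because a Laplacian quadratic form does not see circulation around cycles.
- We prove that both probe bounds are optimal up to constants (Theorem 4.2).
- We show that online node labeling on the sample loses only a factor $1+O(\epsilon)$ in its regret bound (Corollary 5.1).

The table gives probes per node, at constant failure probability.

| Guarantee | Best earlier bound known to us | This paper |
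|---|---|---|
| Additive error, normalized Laplacian | $\log n/\epsilon^2$ | $1/\epsilon^2+\sqrt{\log n}/\epsilon$ |
| Relative error, $L+\mu D$ | $\log n/(\mu\epsilon^2)$ | $1/\epsilon^2+\sqrt{\log n/\mu}/\epsilon$ |
| Walks of up to $k$ hops, Eulerian digraphs | $k^2\log n/\epsilon^2$ | $1/\epsilon^2+\sqrt{k\log n}/\epsilon$ |

### 1.1 Related works

#### 1.1.1 Applications

**Online node prediction.** Rakhlin and Sridharan (2017) bound regret through the trace of a regularized inverse Laplacian. Huang et al. (2025) run this learner on a sparsified graph and state an additive overhead.

**Local PPR.** The push method of Andersen et al. (2006) handles one seed at a time, as do the recent faster methods of Cui et al. (2026), Zhou (2026) and Li et al. (2026). We approximate the whole operator, for all right-hand sides at once.

#### 1.1.2 Primary tools

**Sparsification.** Spielman and Srivastava (2011) and Batson et al. (2012) read the whole graph. Sampling by degrees (Spielman and Teng, 2011) avoids this. It gives the first row of the table (Jin et al., 2024, Theorem 1.14), even for weighted graphs and a weaker oracle. The second row follows from leverage-score sampling with the bound $(1/d_u+1/d_v)/\mu$. The third is the entrywise sampling of Cohen et al. (2017) at accuracy $\epsilon/k$.

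The closest work on mixed error is Lee (2014). His additive term is a multiple of $\|x\|^2$, and his upper inequality holds for one vector at a time. He also proves an $\Omega(n/\epsilon^2)$ lower bound for that notion. Our lower bound uses his family of graphs.

**Borrowed ideas.** Von Luxburg et al. (2014) observed that a large minimum degree suppresses the nonlocal part of effective resistance. This effect underlies our square-root dependence on $1/\mu$. Feige and Ofek (2005) showed that atypical degrees are the obstacle to spectral concentration in sparse random graphs. Singular-value approximation, and its stability under powers, are due to Ahmadinejad et al. (2023). We also use matrix multiplicative weights (Arora and Kale, 2007), an empirical Bernstein supermartingale (see Howard et al., 2021), and the norm bound of Bandeira and van Handel (2016).

## 2 Graph operators for node labeling

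**Notation.** Input graphs are simple and unweighted, with $n$ nodes and no isolated nodes. Write $A$ for the adjacency matrix, $D=\operatorname{diag}(d_u)$, $L=D-A$, $N=D^{-1/2}AD^{-1/2}$ and $\mathcal L=I-N$. We write $\|x\|_K^2=x^TKx$, and $\|\cdot\|$ for the Euclidean or operator norm. The letters $c,C$ denote positive absolute constants.

For a digraph with positive in- and out-degrees, $N=D_{\rm out}^{-1/2}AD_{\rm in}^{-1/2}$. If the digraph is Eulerian ($D_{\rm in}=D_{\rm out}$), then $N^j$ is the normalized $j$-step walk matrix. Undirected graphs are a special case.

A *probe* returns a degree, or a chosen entry of an adjacency list. For digraphs, both in-lists and out-lists may be probed. Our budgets have the form
$$q_m=\frac1{\epsilon^2}+\frac1\epsilon\sqrt{\frac{\ln(m/\delta)}{\mu}},\qquad m\in\{1,n\}.$$

**Message passing.** Multi-hop label propagation applies $\sum_{j\le k}\beta^jN^j$ to the revealed labels. Its limit solves the PPR system with matrix
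$$Q=I-\beta N=\beta(\mathcal L+\mu I),\qquad \mu=(1-\beta)/\beta .$$
We take $\beta\ge1/2$, since a guarantee for $\mu=1$ covers all larger $\mu$. If $(1-\epsilon)Q\preceq\tilde Q\preceq(1+\epsilon)Q$, then every right-hand side $b$ satisfies
$$\|\tilde Q^{-1}b-Q^{-1}b\|_Q\le\tfrac{\epsilon}{1-\epsilon}\|Q^{-1}b\|_Q .$$

## 3 Influencer sparsification with degree feedback

Independent sampling with $o(\log n)$ edges per node leaves isolated nodes, even in a complete graph. Our sampler lets each node watch its own degree error and sample faster when that error grows.

**Algorithm 1: FeedbackSample$(G,q)$**, for an integer $q\ge1$.

1. Repeatedly delete a node with fewer than $q$ remaining edges, and output those edges with weight 1. Call what remains the *core* $H$. Its degrees are $\ell_u\ge q$.
2. Give each core node a level $k_u=0$, and let time $t$ run over $[0,1]$. Node $u$ draws uniformly random incident core edges at Poisson rate $4^{k_u}q$. Thus $e=uv$ is drawn at rate
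$$\lambda_e(t)=q\left(4^{k_u}/\ell_u+4^{k_v}/\ell_v\right).$$
3. If an undiscovered edge $e$ is drawn at time $t$, it becomes *discovered*, with weight $w_e=1-t+1/\lambda_e(t-)$.
4. Let $M_e(t)=-t$ before discovery and $M_e(t)=w_e-1$ afterwards. Let $X_u(t)=\ell_u^{-1}\sum_{e\ni u}M_e(t)$. Promote $u$ by one level as soon as $X_u$ differs by at least $4\cdot2^{-k_u}/\sqrt q$ from its value when $u$ entered its current level.
5. The top level $k^*$ is the least $k\ge1$ with $4^kq\ge n$. A node that reaches it at time $t$ reads its whole list, discovers its remaining core edges with weight $1-t$, and stops.
6. Output the discovered edges. Undiscovered edges have $w_e=0$.

The value $X_u$ can be computed from $\ell_u$ and the discovered edges. The algorithm does not need to know $\mu$.

**Theorem 3.1 (Offline sparsification).** *Algorithm 1 makes $O(nq)$ probes and outputs $O(nq)$ edges in expectation. Its Laplacian $\tilde L$ satisfies $\mathbb E\tilde L=L$, and its weighted degrees always satisfy $|\tilde d_u-d_u|\le10d_u/\sqrt q$. For $\epsilon,\delta\in(0,\frac12]$ and $\mu\in(0,1]$, consider*
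$$|x^T(\tilde L-L)x|\le\epsilon\,x^T(L+\mu D)x. \tag{1}$$

*(a) If $q\ge Cq_1$, then for each fixed $x$, (1) holds with probability at least $1-\delta$.*

*(b) If $q\ge Cq_n$, then with probability at least $1-\delta$, (1) holds for all $x$.*

Part (a) depends on neither $n$ nor the maximum degree. At $\mu=1$, the two parts give pointwise and uniform additive error $3\epsilon$ for $\mathcal L$, which are the guarantees sought by Huang et al. Applying Batson et al. (2012) to the output reduces it to $O(n/\epsilon^2)$ edges with no more probes, and (1) then holds with $3\epsilon$. The proof of the theorem is in Appendix A.

## 4 Multi-hop message passing with online resampling

The *lift* of a digraph is the undirected bipartite graph with a tail copy and a head copy of every node, and one edge for each arc. Theorem 3.1, applied to the lift, estimates a symmetric matrix. For powers of $N$ we also need an antisymmetric one, and the first sample controls it only when one argument has high frequency. We estimate the remaining part with a second sample, which is steered toward the directions where its own observed variance is large.

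Let $H$ be the core of the lift, with $n_H$ nodes and degree matrix $D_H$. Let $J$ be diagonal, with $+1$ on tails and $-1$ on heads. For a matrix $A'$ indexed by core tails and core heads, put
$$B(A')=D_H^{-1/2}\begin{pmatrix}0&A'\\0&0\end{pmatrix}D_H^{-1/2}.$$

**Algorithm 2: SteeredSample$(G,q,\mu)$.**

1. Run Algorithm 1 on the lift. If the core is empty, return $G$. Otherwise let $\tilde L_H$ be the Laplacian of the sampled core, and set $\tilde{\mathcal L}_H=D_H^{-1/2}\tilde L_HD_H^{-1/2}$ and $\tilde K=\tilde{\mathcal L}_H+\mu I$. Let $\Pi$ project onto the eigenvectors of $\tilde{\mathcal L}_H$ with eigenvalue at most $1/4$. Put
$$\phi_u=\tilde K^{-1/2}\Pi e_u/\sqrt{\ell_u},\qquad b=20/(\mu q^2),\qquad R=n_Hq .$$
2. For $t=1,\dots,R$:
   - Let $Y_t$ be $\exp\big(b^{-2}\sum_{s<t}Z_s^TZ_s\big)$, scaled to have trace 1.
   - Draw a node from the distribution $p_u\propto 1/n_H+\mu\ell_u\phi_u^TY_t\phi_u$, and then a uniform core edge at that node.
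   - If the edge $e$ has tail $u$ and head $v$, set $\pi_e=p_u/\ell_u+p_v/\ell_v$ and $Z_t=(\phi_u\phi_v^T-\phi_v\phi_u^T)/(R\pi_e)$.
3. With $\hat{\mathcal N}=I-\tilde{\mathcal L}_H$ and $\Pi^\perp=I-\Pi$, set
$$\hat\Omega=\Pi^\perp J\hat{\mathcal N}-\Pi\hat{\mathcal N}J\Pi^\perp+\tilde K^{1/2}\Big(\sum_tZ_t\Big)\tilde K^{1/2},\qquad \hat B=\tfrac12(\hat{\mathcal N}+\hat\Omega).$$
4. Among nonnegative $A'$ whose row and column sums are the core degrees, choose one minimizing $\|\tilde K^{-1/2}(B(A')-\hat B)\tilde K^{-1/2}\|$. Return $A'$ together with the arcs outside the core.

Step 4 is a convex program and makes no probes.

### 4.1 Analysis

The proofs are in Appendices B and C.

**Theorem 4.1 (Directed graphs and all powers).** *Let $\epsilon,\delta\in(0,\frac12]$, $\mu\in(0,1]$ and $q\ge Cq_n$. Algorithm 2 makes $O(nq)$ probes in expectation. It returns a weighted digraph, possibly with loops, with exactly the in- and out-degrees of $G$. With probability at least $1-\delta$, its normalized adjacency matrix $\hat N$ satisfies*
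$$|x^T(\hat N-N)y|\le\epsilon\,\|x\|_{(1+\mu)I-NN^T}\,\|y\|_{(1+\mu)I-N^TN}\quad\text{for all }x,y, \tag{2}$$
$$\|\hat N^j-N^j\|\le\epsilon(1+\mu j)\quad\text{for all }j\ge1. \tag{3}$$

At constant accuracy, $q$ probes per node therefore determine about $q^2/\log n$ hops. Summing (3) shows that the PPR operator $(1-\beta)(I-\beta N)^{-1}$ is preserved within $2\epsilon$, for all $0\le\beta\le1-\mu$ at once.

**Theorem 4.2 (Optimality).** *There are $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\delta\le1/3$, $\mu\in(0,1]$ and $q_n\le n$. Suppose that an algorithm solves one of these tasks on every undirected $n$-node graph, with probability at least $1-\delta$:*

*(A) output a symmetric matrix $\tilde L$ satisfying (1) for all $x$;*

*(B) for $\mu=1/k$, output matrices within $\epsilon$ of $N,N^2,\dots,N^k$ in operator norm.*

*Then on some graph its expected number of probes is at least*
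$$cn\left(\frac1{\epsilon^2}+\frac1\epsilon\sqrt{\frac{\ln(n/(q_n\delta))}{\mu}}\right).$$
*This remains true if the algorithm may also test pairs of nodes for adjacency.*

Within this range, both tasks thus have probe complexity $\Theta(nq_n)$ whenever $\delta\le1/n$ or $q_n\le n^{0.99}$.

## 5 Applications

### 5.1 Online node labeling

The learner visits the nodes $t=1,\dots,n$ and predicts each label $y_t\in\{\pm1\}$ before seeing it. Its regret is its expected number of mistakes minus that of the best $f\in\{\pm1\}^n$ with $f^T\mathcal Lf\le\gamma$. Here $0<\gamma\le n$, and we assume this class is nonempty. Given the whole graph, the relaxation method of Rakhlin and Sridharan (2017), in the form given in Appendix D, has regret at most $\frac12\sqrt{\operatorname{tr}\mathcal M}$, where
$$\mathcal M=\Big(\frac{\mathcal L}{2\gamma}+\frac I{2n}\Big)^{-1}.$$

**Corollary 5.1.** *Let $\epsilon,\delta\in(0,\frac12]$. There is a learner that makes $O\big(n/\epsilon^2+n^{3/2}\sqrt{\ln(n/\delta)/\gamma}\,/\epsilon\big)$ expected probes and, with probability at least $1-\delta$ over the sample, has regret at most*
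$$\frac12\sqrt{\frac{1+\epsilon}{1-\epsilon}\operatorname{tr}\mathcal M}$$
*on every label sequence.*

### 5.2 Unsupervised clustering

Apply (1) to indicator vectors. Every set $S$ with $\operatorname{cut}(S)\ge\mu\operatorname{vol}(S)$ has its cut preserved within a factor $1\pm2\epsilon$. Every other set has sampled cut at most $(1+2\epsilon)\mu\operatorname{vol}(S)$. At constant accuracy, $O(n\sqrt{\log n/\mu})$ probes therefore resolve all clusters down to conductance $\mu$.

## 6 Discussion

**Locality.** Our guarantees concern the whole operator, and Theorem 4.2 shows that they must cost at least linearly in $n$. We make no claim about the single-seed RandomAPPR iteration of Huang et al., and we report no experiments.

**Computation.** Algorithm 1 runs in $O(nq\log n)$ expected arithmetic operations, using a priority queue. Algorithm 2 is optimal in probes only. It uses dense matrix computations, and its output need not be sparse or a subgraph. We leave open a nearly linear-time version, and the extension to weighted inputs.

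## A Concentration results for offline sparsification (Section 3)

### A.1 General facts

We use three published results.

**(F1)** (Lieb; Tropp, 2012, Corollary 3.3.) For a fixed Hermitian $S$ and a random Hermitian $Z$,
$$\mathbb E\operatorname{tr}e^{S+Z}\le\operatorname{tr}\exp(S+\log\mathbb Ee^Z).$$
In particular, if $\mathbb Ee^Z\preceq I+V$, then the left side is at most $\operatorname{tr}e^{S+V}$.

**(F2)** (Tropp, 2012, Theorem 1.4.) Let $Z_i$ be independent, centered, symmetric $m\times m$ matrices with $\|Z_i\|\le a$ and $\|\sum\mathbb EZ_i^2\|\le\sigma^2$. Then
$$\Pr\Big(\big\|\sum Z_i\big\|>C(\sigma\sqrt t+at)\Big)\le2me^{-t}.$$

**(F3)** (Bandeira and van Handel, 2016, Corollary 3.12 and Remark 3.13.) Let $W$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent and centered. Suppose $|W_{uv}|\le a$ and $\max_u\sum_v\mathbb EW_{uv}^2\le\sigma^2$. Then
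$$\Pr\big(\|W\|>C(\sigma+a\sqrt t)\big)\le me^{-t}.$$

We convert tails to moments by integration. If $F\ge0$ satisfies $\Pr(F>a_0+a_1\sqrt t+a_2t)\le2me^{-t}$ for all $t>0$, then $\|F\|_{L^p}\le C(a_0+a_1\sqrt p+a_2p)$ for $p\ge\ln(8m)$.

### A.2 Cost and degrees

**Lemma A.1.** *Algorithm 1 makes $O(nq)$ expected probes. Always, $|X_u(1)|\le10/\sqrt q$, and $0\le w_{uv}\le2\min(\ell_u,\ell_v)/q$ on core edges.*

*Proof.* Step 1 deletes at most $nq$ edges. We probe all degrees and read the list of each deleted node. These lists contain only deleted edges, so they cost at most $2nq$ probes, and they determine all remaining degrees.

We also read the list of each core node with $\ell_u<d_u/2$. Since $d_u\le2(d_u-\ell_u)$ for such nodes, this costs $O(nq)$ in total. A uniform core edge at any node can now be drawn by rejection, with at most two expected probes.

Before discovery, $M_e$ has drift $-1$ and jumps by $1/\lambda_e(t)$ at rate $\lambda_e(t)$. Step 5 stops it without a jump. Thus $M_e$ is a martingale, and almost surely no two edges jump together.

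While $u$ is at level $k<k^*$, each undiscovered edge at $u$ has $\lambda_e(t)\ge4^kq/\ell_u$. Hence the jumps of $X_u$ are at most $1/(4^kq)$. Its predictable quadratic variation grows at rate
$$\sum_{e\ni u\text{ undiscovered}}\frac1{\ell_u^2\lambda_e(t)}\le\frac1{4^kq}.$$
By optional stopping and Chebyshev's inequality, a node that enters level $k$ leaves it with conditional probability at most $1/16$. The expected number of draws by $u$ is therefore at most $\sum_k4^kq\,16^{-k}=4q/3$. Step 5 costs at most $n16^{-k^*}\le q$ per node in expectation.

At the top level $X_u$ is constant. At each lower level it changes by at most the threshold plus one jump. So
$$|X_u(1)|\le\sum_{k\ge0}\Big(\frac{4\cdot2^{-k}}{\sqrt q}+\frac1{4^kq}\Big)\le\frac{10}{\sqrt q}.$$
Finally, $w_{uv}\le1+\min(\ell_u,\ell_v)/q$, and core degrees are at least $q$. ∎

Since $\tilde d_u-d_u=\ell_uX_u(1)$, this proves the claims of Theorem 3.1 about probes, edges and degrees.

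### A.3 Comparison with independent sampling

For $\tau$ exponential with rate $\lambda$, define
$$U(\lambda,h)=-\min(\tau,h)+\mathbf 1\{\tau\le h\}/\lambda,\qquad U(\infty,h)=0 .$$
These variables have mean zero. Write $M=M(1)=w-\mathbf 1$ and $\lambda_e=q(1/\ell_u+1/\ell_v)\le2$. Let $M^\circ$ have independent coordinates with laws $U(\lambda_e,1)$.

**Lemma A.2.** *For every continuous convex function $F$ on $[-1,\infty)^{E(H)}$, we have $\mathbb EF(M)\le\mathbb EF(M^\circ)$.*

*Proof.* We first show that $\mathbb E\varphi(U(\lambda,h))$ is nonincreasing in $\lambda$ for convex $\varphi$. We use the crossing criterion of Karlin and Novikoff (1963).

For $y\ge-h$, the distribution function of $U(\lambda,h)$ is
$$G_\lambda(y)=\min\{1,e^{a_\lambda(y)}\},\qquad a_\lambda(y)=\max(-\lambda h,\lambda y-1).$$
If $\lambda<\lambda'<\infty$, then $a_{\lambda'}-a_\lambda$ is nondecreasing in $y$. So $G_{\lambda'}-G_\lambda$ is nonpositive up to some $y_0$ and nonnegative after it. Its integral is zero, because the means agree. Therefore
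$$\mathbb E\varphi(U(\lambda,h))-\mathbb E\varphi(U(\lambda',h))=\int(\varphi'(y)-\varphi'(y_0))(G_{\lambda'}-G_\lambda)\,dy\ge0.$$
The case $\lambda'=\infty$ is Jensen's inequality.

Now let $M^{(j)}$ be the outcome when only the first $j$ promotions are carried out, with ties broken in a fixed order. Then $M^{(0)}$ has the law of $M^\circ$, and $M^{(nk^*)}=M$.

Processes $j$ and $j+1$ agree unless promotion $j+1$ occurs. Condition on the history up to its time $t$. In both processes the rates are constant afterwards, so the undiscovered coordinates end as independent variables of the form $-t+U(\lambda,1-t)$. Each rate is at least as large in process $j+1$, where step 5 counts as rate $\infty$. Replacing one coordinate at a time gives $\mathbb EF(M^{(j+1)})\le\mathbb EF(M^{(j)})$. ∎

Taking $F=\pm M_e$ proves $\mathbb E\tilde L=L$. Since $M_e^\circ\ge-1$ is centered, $\mathbb E|M^\circ_e|\le2$. Hence
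$$|M_e^\circ|\le2/\lambda_e,\qquad\mathbb E(M^\circ_e)^2\le4/\lambda_e. \tag{4}$$

### A.4 Proof of Theorem 3.1(a) and (b)

Only core edges contribute error. We prove the stronger form of (1) in which $L+\mu D$ is replaced by $L_H+\mu D_H$.

Restrict all vectors to the core. Let $\mathcal X$ be the span of the given vector in case (a), and the whole space in case (b). Its dimension is at most $m$, where $m=1$ or $m=n$ respectively. Choose linear coordinates $z$ on $\mathcal X$ such that $\|z\|^2=x^T(L_H+\mu D_H)x$. Put
$$\eta=2/(\mu q^2),\qquad p=\ln(8m/\delta).$$
The hypothesis on $q$ ensures $q\ge100$ and $\eta p\le1$.

**Splitting the vector.** Let $y=D_H^{-1}A_Hx$ be the neighborhood average of $x$, and let $r=x-y$. For $\|z\|\le1$,
$$\sum_u\ell_ur_u^2\le2,\qquad y^TL_Hy\le1,\qquad \ell_uy_u^2\le\sum_{v\sim u}x_v^2\le\frac1{\mu q}. \tag{5}$$
The first two bounds follow from $(1-\nu)^2\le2(1-\nu)$ and $\nu^2(1-\nu)\le1-\nu$, for the eigenvalues $\nu\in[-1,1]$ of the walk on $H$. The third uses Cauchy–Schwarz and $\ell_v\ge q$.

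Orient each edge $e=uv$ arbitrarily, and define the vector $c_e$ by $c_e^Tz=y_u-y_v$. By (5),
$$\sum_ec_ec_e^T\preceq I,\qquad\|c_e\|^2\le\eta\lambda_e. \tag{6}$$
The error $\sum_eM_e(x_u-x_v)^2$ equals
$$\sum_u\ell_uX_u(1)r_u^2+\sum_eM_e(c_e^Tz)^2-2\sum_eM_er_ur_v+2\sum_eM_e(c_e^Tz)(r_u-r_v). \tag{7}$$
The first term is at most $20/\sqrt q$ in absolute value, by Lemma A.1. We bound the others through convex functions of $M$.

**Second term.** It is bounded by $T(M)=\|\sum_eM_ec_ec_e^T\|$. By (4), (6) and (F2),
$$\|T(M^\circ)\|_{L^p}\le C\sqrt{\eta p}.$$

**Third term.** It is bounded by $F(M)=\sup_{\|z\|\le1}|2\sum_eM_er_ur_v|$. Let $W_{uv}=M^\circ_{uv}/\sqrt{\ell_u\ell_v}$ on edges, and zero elsewhere. By (4), $|W_{uv}|\le1/q$ and $\sum_v\mathbb EW_{uv}^2\le4/q$.

In case (b), use $F(M^\circ)\le2\|W\|$ and (F3). In case (a), $F(M^\circ)$ is the absolute value of a single sum of independent centered terms. Their squared bounds sum to at most $8/q^2$, so Hoeffding's inequality applies. In both cases,
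$$\|F(M^\circ)\|_{L^p}\le C(1/\sqrt q+\sqrt p/q).$$

**Fourth term.** We treat the part containing $r_u$. The part containing $r_v$ is the same with the orientation reversed.

Let $E_u$ be the set of edges oriented out of $u$. These sets are disjoint. Put
$$g_u=\sum_{e\in E_u}M_ec_e,\qquad s_u=\ell_u+\sum_{e\in E_u}(1+M_e),\qquad\Phi(M)=\sup_{\|z\|\le1}\sum_u\frac{(g_u^Tz)^2}{s_u}.$$
The function $\Phi$ is convex, because $(g,s)\mapsto g^2/s$ is jointly convex for $s>0$. For the actual sample, Lemma A.1 gives $s_u\le3\ell_u$. By Cauchy–Schwarz and (5),
$$\Big|\sum_ur_ug_u^Tz\Big|\le\sqrt{6\Phi(M)}.$$

**Lemma A.3.** $\|\Phi(M^\circ)\|_{L^p}\le C(1/q+\eta p)$.

*Proof.* In this proof, $g_u$, $s_u$ and $w_e=1+M_e^\circ$ refer to $M^\circ$. Primes refer to an independent copy $M'$.

We have $\mathbb E'g'_u=0$ and $\mathbb E'(s_u+s_u')\le3s_u$. Joint convexity gives $\Phi(M^\circ)\le3\mathbb E'\Psi$, where
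$$\Psi=\Big\|\sum_u\frac{(g_u-g_u')(g_u-g_u')^T}{s_u+s_u'}\Big\|.$$
Swapping $M_e^\circ$ with $M_e'$ preserves both the joint law and the denominators. So $\Psi$ has the law of $\|\sum_u\xi_u\xi_u^T\|$, where
$$\xi_u=\sum_{e\in E_u}\sigma_eh_e,\qquad h_e=\frac{(M_e^\circ-M_e')c_e}{\sqrt{s_u+s_u'}},$$
and the $\sigma_e$ are independent uniform signs.

Let $V_u=\sum_{e\in E_u}h_eh_e^T$. By (4), $(M_e^\circ-M'_e)^2\le4(w_e+w_e')/\lambda_e$. Combining this with (6) and $\lambda_e\ell_u\ge q$ gives
$$\operatorname{tr}V_u\le4\eta,\qquad\Big\|\sum_uV_u\Big\|\le\bar v:=\frac2q\big(2+T(M^\circ)+T(M')\big).$$

Condition on $M^\circ$ and $M'$, and set $\theta=1/(32\eta)$. For a standard Gaussian vector $\zeta$,
$$\mathbb E_\sigma e^{2\theta\|\xi_u\|^2}=\mathbb E_\zeta\mathbb E_\sigma e^{2\sqrt\theta\,\zeta^T\xi_u}\le\mathbb E_\zeta e^{2\theta\zeta^TV_u\zeta}\le(1-4\theta\operatorname{tr}V_u)^{-1/2}\le\sqrt2 .$$
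We also have $\mathbb E_\sigma(\xi_u^Tz)^4\le3(z^TV_uz)^2$ and $e^{\theta\xi\xi^T}\preceq I+\theta e^{\theta\|\xi\|^2}\xi\xi^T$. Cauchy–Schwarz therefore gives $\mathbb E_\sigma e^{\theta\xi_u\xi_u^T}\preceq I+3\theta V_u$.

The $\xi_u$ are conditionally independent, so (F1) yields
$$\mathbb E_\sigma\operatorname{tr}\exp\Big(\theta\sum_u\xi_u\xi_u^T\Big)\le me^{3\theta\bar v}.$$
The conditional $L^p$ norm of $\|\sum_u\xi_u\xi_u^T\|$ is thus at most $C(\bar v+\eta p)$. The bound on $T$ gives $\|\bar v\|_{L^p}\le C/q$, which completes the proof. ∎

**Conclusion.** The $p$-th powers of $T$, $F$ and the two versions of $\Phi$ are convex. By Lemma A.2, their moment bounds also hold at $M$. By Markov's inequality, each exceeds $e$ times its bound with probability at most $e^{-p}\le\delta/8$.

Outside these four events, (7) is at most $C(1/\sqrt q+\sqrt{\eta p})$ in absolute value, for all $\|z\|\le1$. This is at most $\epsilon$ when $q$ is a large enough multiple of $q_m$. ∎

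## B Results for online resampling (Section 4)

We prove Theorem 4.1 with $C\epsilon$ in place of $\epsilon$, for $\epsilon\le1/120$. Rescaling $\epsilon$ then gives the statement. The degrees are exact by construction. Step 2 uses at most $2R$ expected probes, so the total is $O(nq)$.

Let $B$ be the value of $B(A')$ at the true core, and put
$$\mathcal N=B+B^T,\qquad\Omega=B-B^T,\qquad K=(1+\mu)I-\mathcal N .$$
By Section A.4, with probability at least $1-\delta/2$,
$$(1-\epsilon)K\preceq\tilde K\preceq(1+\epsilon)K. \tag{8}$$
Fix a first sample satisfying (8). We may assume $q\ge1600$, so that $|X_u(1)|\le1/4$.

**Lemma B.1 (Low frequencies are spread out).** *For an edge $e$ with tail $u$ and head $v$, let $\chi_e=\phi_v-\phi_u$. Then*
$$\ell_u\|\phi_u\|^2\le\frac{10}{\mu q},\qquad\mu\sum_u\ell_u\phi_u\phi_u^T\preceq I,\qquad\sum_e\chi_e\chi_e^T\preceq2I,\qquad\sum_e\|\chi_e\|^2\le\frac{20n_H}q .$$

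*Proof.* Write $\tilde{\mathcal L}_H=\operatorname{diag}(1+X_u(1))-\tilde N$, where $\tilde N_{uv}=w_{uv}/\sqrt{\ell_u\ell_v}$. An eigenvector $\psi$ with eigenvalue at most $1/4$ satisfies $|\psi_u|\le2|(\tilde N\psi)_u|$. Sum the squares over an orthonormal basis of such eigenvectors. Bessel's inequality and Lemma A.1 give
$$\Pi_{uu}\le4\sum_v\frac{w_{uv}^2}{\ell_u\ell_v}\le\frac8q\sum_v\frac{w_{uv}}{\ell_u}\le\frac{10}q .$$
The first two claims now follow from $\tilde K\succeq\mu I$.

Since $\Pi$ commutes with $\tilde K$, (8) gives
$$\sum_e\chi_e\chi_e^T=\Pi\tilde K^{-1/2}(I-\mathcal N)\tilde K^{-1/2}\Pi\preceq2\Pi.$$
This is the third claim, and taking traces gives the fourth. ∎

**Lemma B.2 (Steering).** *Let $\Gamma=\tilde K^{-1/2}\Pi\Omega\Pi\tilde K^{-1/2}$. With probability at least $1-\delta/2$, we have $\|\sum_tZ_t-\Gamma\|\le\epsilon$.*

*Proof.* Write $\mathbb E_t$ for expectation given the rounds before $t$, and let $\Lambda=\ln(4n_H/\delta)$. For an edge with tail $u$ and head $v$, put
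$$\omega_e=\phi_u\phi_v^T-\phi_v\phi_u^T=\phi_u\chi_e^T-\chi_e\phi_u^T .$$
Then $\Gamma=\sum_e\omega_e$. Edge $e$ is drawn with probability $\pi_e$, so $\mathbb E_tZ_t=\Gamma/R$.

*One round.* By Lemma B.1, the normalizing constant of the distribution $(p_u)$ is at most 2. Hence
$$R\pi_e\ge\frac q2\Big(\frac1{\ell_u}+\frac1{\ell_v}\Big),\qquad\pi_e\ge\frac\mu2\,\phi_u^TY_t\phi_u. \tag{9}$$
Since $\|\omega_e\|\le\|\phi_u\|^2+\|\phi_v\|^2$, the first inequality gives $\|Z_t\|\le b$. Next,
$$\omega_e^T\omega_e\preceq2\|\phi_u\|^2\chi_e\chi_e^T+2\|\chi_e\|^2\phi_u\phi_u^T.$$
Apply the two inequalities of (9) to these two terms respectively. With $V_t=Z_t^TZ_t$, Lemma B.1 gives
$$R\,\mathbb E_t\operatorname{tr}(Y_tV_t)=\sum_e\frac{\operatorname{tr}(Y_t\omega_e^T\omega_e)}{R\pi_e}\le\frac{40}{\mu q^2}\sum_e\chi_e^TY_t\chi_e+\frac4{\mu R}\sum_e\|\chi_e\|^2\le8b .$$

*Observed variance.* Since $0\preceq V_t\preceq b^2I$, we have $e^{V_t/b^2}\preceq I+2V_t/b^2$. The Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ and the definition of $Y_t$ give
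$$\mathbb E_t\operatorname{tr}\exp\Big(b^{-2}\sum_{s\le t}V_s\Big)\le\Big(1+\frac{16}{bR}\Big)\operatorname{tr}\exp\Big(b^{-2}\sum_{s<t}V_s\Big).$$
Iterate and apply Markov's inequality. With probability at least $1-\delta/4$,
$$\Big\|\sum_tV_t\Big\|\le16b+b^2\Lambda .$$

*Deviation.* Set $\theta=\sqrt{\Lambda/b}$. Our choice of $q$ ensures $\theta b\le1/2$. The matrix $\mathrm iZ_t$ is Hermitian, and its square is $V_t$. The scalar inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives
$$\mathbb E_t\exp(\mathrm i\theta Z_t-\theta^2V_t)\preceq I+\mathrm i\theta\Gamma/R .$$
Applying (F1) conditionally in each round,
$$\mathbb E\operatorname{tr}\exp\Big(\mathrm i\theta\Big(\sum_tZ_t-\Gamma\Big)-\theta^2\sum_tV_t\Big)\le n_H .$$
So with probability at least $1-\delta/4$, the largest eigenvalue of the exponent is at most $\Lambda$.

The matrix $\sum_tZ_t-\Gamma$ is real and antisymmetric, so $\mathrm i$ times it has a symmetric spectrum. On both events,
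$$\Big\|\sum_tZ_t-\Gamma\Big\|\le\frac\Lambda\theta+\theta(16b+b^2\Lambda)\le18\sqrt{b\Lambda}\le\epsilon .\qquad∎$$

**Proof of Theorem 4.1.** Write $\|S\|_\star=\|\tilde K^{-1/2}S\tilde K^{-1/2}\|$. By (8), $\|\hat{\mathcal N}-\mathcal N\|_\star\le2\epsilon$. Since $\Omega=J\mathcal N=-\mathcal NJ$,
$$\Omega=\Pi^\perp J\mathcal N-\Pi\mathcal NJ\Pi^\perp+\Pi\Omega\Pi .$$
The degree bound gives $\tilde K\preceq4I$. So every vector $\xi$ satisfies
$$\|J\Pi^\perp\xi\|_{\tilde K}\le2\|\Pi^\perp\xi\|\le4\|\xi\|_{\tilde K},\qquad\|\Pi\xi\|_{\tilde K}\le\|\xi\|_{\tilde K}.$$
Each of the first two terms of $\hat\Omega$ therefore has error at most $8\epsilon$ in $\|\cdot\|_\star$. By Lemma B.2, the third has error at most $\epsilon$. Thus $\|\hat B-B\|_\star\le10\epsilon$.

The true core is feasible in step 4, so $\|B(A')-B\|_\star\le20\epsilon$. By (8), the same error measured relative to $K$ is at most $\epsilon'=30\epsilon\le1/4$.

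Now undo the normalization by $D_H$, and use the fact that $L_H+\mu D_H$ is dominated by the corresponding matrix of the whole lift. After normalizing by the full degrees, we obtain
$$|x^T(\hat N-N)y|\le\epsilon'\|(x,x')\|_{K_N}\|(y',y)\|_{K_N}\quad\text{for all }x,x',y,y', \tag{10}$$
where
$$K_N=(1+\mu)I-\begin{pmatrix}0&N\\N^T&0\end{pmatrix}.$$
Both $N$ and $\hat N$ have norm at most 1, since each is a nonnegative matrix normalized by its own row and column sums. Hence
$$\|(x,N^Tx)\|_{K_N}^2\le\|x\|^2-\|N^Tx\|^2+2\mu\|x\|^2, \tag{11}$$
and likewise for $(Ny,y)$. Substituting these into (10) proves (2) with $2\epsilon'$.

Taking $(x,x')=(y',y)$ in (10) gives $K_{\hat N}\succeq(1-2\epsilon')K_N\succeq K_N/2$. Therefore
$$\|(\hat Ny,y)\|^2_{K_N}\le2\big(\|y\|^2-\|\hat Ny\|^2+2\mu\|y\|^2\big). \tag{12}$$
For unit vectors $x,y$, let $x_i=(N^T)^ix$ and $y_i=\hat N^iy$. Then
$$x^T(\hat N^j-N^j)y=\sum_{i=0}^{j-1}x_i^T(\hat N-N)y_{j-1-i}.$$
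Bound each term by (10), (11) and (12), and apply Cauchy–Schwarz over $i$. Both resulting sums telescope, which gives the bound $\sqrt2\,\epsilon'(1+2\mu j)$. This proves (3). ∎

## C Lower bounds (Theorem 4.2)

**The graphs.** We use the blocks of Lee (2014). Given $S\in\{\pm1\}^{d\times d}$, a block has left nodes $(i,\pm)$ and right nodes $(j,\pm)$. The left node $(i,s)$ is adjacent to the right node $(j,sS_{ij})$ for every $j$. Lists are ordered by index. The block is $d$-regular, and each probe or adjacency test depends on at most one sign, which we reveal to the algorithm.

The vectors on a block that change sign under $+\leftrightarrow-$ form an invariant subspace of $N$. On it, $N$ acts as
$$\mathcal B=\operatorname{dil}(S)/d,\qquad\text{where }\operatorname{dil}(S)=\begin{pmatrix}0&S\\S^T&0\end{pmatrix}.$$

For $d\le n/16$, take $h=\lfloor(n-2)/(4d)\rfloor\ge n/(8d)$ blocks with independent random signs, and join the leftover nodes in a path. Suppose the algorithm makes at most $hd^2/100$ expected probes. By Markov's inequality, with probability at least $7/8$, at most $h/4$ blocks have more than half of their signs revealed. Given the transcript, which includes the algorithm's coins, the unseen signs are independent and keep their prior law.

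We derive a contradiction for two values of $d$. Each gives a lower bound of $nd/800$, and together they prove the theorem. We fix a small constant $c_1$ first, and then take $\epsilon_0$ small in terms of $c_1$.

### C.1 The first term

Let $d=\lfloor c_1/\epsilon^2\rfloor$, with uniform signs. A solution of either task estimates $N$ within $3\epsilon$. In every block it therefore gives a matrix $\hat S$ with $\|\hat S-S\|\le3\epsilon d$, so that
$$\|\hat S-S\|_F^2\le9\epsilon^2d^3\le d^2/16.$$
Rounding $\hat S$ then gets at most $d^2/16$ signs wrong.

In a block with at least $d^2/2$ unseen signs, any guess gets at least $d^2/4$ signs wrong with probability at least $1/2$. So the algorithm fails with probability at least $7/16>\delta$.

### C.2 The second term

Put
$$\Lambda=\ln\frac n{q_n\delta}\ge1,\qquad d=\Big\lfloor\frac{c_1}\epsilon\sqrt{\frac\Lambda\mu}\Big\rfloor\le c_1q_n,\qquad\rho=\frac\mu{256},\qquad s=\frac{\sqrt\rho}d .$$
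Each sign is negative with probability $\rho$. In a given block, let $Z$ be the indicator matrix of the negative signs, and let $v\in\mathbb R^{2d}$ be the constant unit vector. Define
$$a=v^T\mathcal Bv=1-2\|Z\|_F^2/d^2,\qquad f=\tfrac2d\operatorname{dil}(Z-\rho\mathbf 1\mathbf 1^T)\,v .$$
Then $\mathcal Bv=(1-2\rho)v-f$ and $a=1-2\rho-v^Tf$.

**A correct output estimates $a$.** We claim that the output determines a number $\hat a$ for each block such that, if the output is correct and $1-a\le\mu/32$,
$$|\hat a-a|\le2\epsilon\mu+2\|f\|^2. \tag{13}$$

For task (A), evaluate the quadratic form at $v$. The error is at most $\epsilon(1-a+\mu)\le2\epsilon\mu$.

For task (B), let $\sigma=\|\mathcal B\|=\lambda_{\max}(\mathcal B)\in[a,1]$. On $v^\perp$, the matrix $\operatorname{dil}(\mathbf 1\mathbf 1^T)$ is negative semidefinite. So the Rayleigh quotient of $\mathcal B$ there is at most $2\|Z\|_F/d\le1/4$. A unit vector whose component in $v^\perp$ has length $t$ thus has Rayleigh quotient at most
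$$(1-t^2)a+2t\|f\|+t^2/4\le a+2\|f\|^2,$$
where we used $a\ge3/4$. Hence $0\le\sigma-a\le2\|f\|^2$.

The estimate of $N^k$ gives $\sigma^k\in[1/2,1]$ within $\epsilon$. Clip this estimate to $[1/2,1]$ and take its $k$-th root. The result is within $2\epsilon/k$ of $\sigma$, which proves (13).

**Many blocks stay uncertain.** Let $\kappa(f)=|v^Tf|+\|f\|^2$. Direct computation gives $\mathbb E(v^Tf)^2\le4s^2$ and $\mathbb E\|f\|^2\le4\rho/d\le4s$, so $\mathbb E\kappa(f)\le6s$. By Jensen's inequality, the same bound holds for $\bar f=\mathbb E[f\mid\text{transcript}]$.

Call a block *open* if at least half of its signs are unseen and $\kappa(\bar f)\le192s$. By Markov's inequality, with probability at least $7/8$ at most $h/4$ blocks violate the second condition. So with probability at least $3/4$, at least $h/2$ blocks are open.

**An open block can defeat the estimate.** Fix a transcript and an open block. Let $\mathcal E$ be the event that $1-a\le\mu/32$ but (13) fails. On $\mathcal E$, the output is incorrect. Put
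$$\theta=1024\epsilon+3360s/\rho .$$
Since $s/\rho=O(\epsilon/c_1)$, we have $\theta\le1$ for small $\epsilon_0$.

Let $P_0$ be the true conditional law of the unseen signs. Let $P_\pm$ make them independently negative with probability $(1\pm\theta)\rho$. Under $P_\pm$,
$$f=\bar f\pm\theta\rho g+f'.$$
Here $g=\frac2d\operatorname{dil}(O)v$, where $O$ is the indicator matrix of the unseen positions, so $\|g\|\le2$ and $1\le v^Tg\le2$. The vector $f'$ is centered, and the same computation as before gives $\mathbb E\kappa(f')\le12s$.

With $P_\pm$-probability at least $3/4$, we have $\kappa(f')\le48s$. Writing $a_\pm=1-2\rho\mp\theta\rho\,v^Tg$, this implies
$$|a-a_\pm|\le240s,\qquad\|f\|^2\le720s+12\theta^2\rho^2,\qquad1-a\le8\rho=\mu/32 .$$
If (13) also holds, then
$$|\hat a-a_\pm|\le512\epsilon\rho+1680s+24\theta^2\rho^2<\theta\rho .$$
However, $|a_+-a_-|\ge2\theta\rho$, and $\hat a$ is fixed by the transcript. Therefore $P_\pm(\mathcal E)\ge3/4$ for at least one choice of sign.

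The likelihood ratio $dP_\pm/dP_0$ has second moment at most $(1+\theta^2\rho/(1-\rho))^{d^2}$ under $P_0$. By Cauchy–Schwarz,
$$P_0(\mathcal E)\ge\tfrac12e^{-2\theta^2\rho d^2}\ge c_0e^{-\Lambda}=c_0q_n\delta/n .$$
The second inequality uses $2\theta^2\rho d^2\le(128c_1)^2\Lambda+4\cdot3360^2$ and $c_1\le1/128$. The constant $c_0$ does not depend on $c_1$.

**Combining the blocks.** Given the transcript, the events $\mathcal E$ of different blocks are independent. If at least $h/2\ge n/(16c_1q_n)$ blocks are open, their probabilities sum to at least $c_0\delta/(16c_1)$. This is at least $3\delta$ for small $c_1$. The algorithm thus fails with probability at least $\frac34(1-e^{-3\delta})>\delta$, a contradiction. ∎

## D Online learning results (Section 5)

**Proof of Corollary 5.1.** Apply Theorem 3.1(b) with $\mu=\gamma/n$, and define
$$\tilde{\mathcal M}=(1+\epsilon)\Big(\frac{D^{-1/2}\tilde LD^{-1/2}}{2\gamma}+\frac I{2n}\Big)^{-1}.$$
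By (1), $\mathcal M\preceq\tilde{\mathcal M}\preceq\frac{1+\epsilon}{1-\epsilon}\mathcal M$. So every comparator $f$ satisfies $f^T\tilde{\mathcal M}^{-1}f\le1$. The rest is the relaxation argument of Rakhlin and Sridharan, included for completeness.

Let $g_{\le t}=(g_1,\dots,g_t,0,\dots,0)$, and define recursively
$$R_t^2=g_{\le t}^T\tilde{\mathcal M}g_{\le t}+\sum_{j>t}\tilde{\mathcal M}_{jj},\qquad z_t=\frac{(\tilde{\mathcal M}g_{\le t-1})_t}{R_{t-1}},\qquad g_t=y_t\mathbf 1\{y_tz_t<1\}.$$
The learner predicts a random sign whose mean $m_t$ is $z_t$ clipped to $[-1,1]$.

Checking the two cases in the definition of $g_t$ gives $y_t(f_t-m_t)\le g_t(f_t-z_t)$. Also $R_t^2\le R_{t-1}^2+2g_tz_tR_{t-1}$, so $R_t\le R_{t-1}+g_tz_t$. Finally, $f^Tg\le R_n$ by Cauchy–Schwarz. The regret against $f$ is therefore
$$\frac12\sum_ty_t(f_t-m_t)\le\frac12\Big(R_n-\sum_tg_tz_t\Big)\le\frac{R_0}2=\frac12\sqrt{\operatorname{tr}\tilde{\mathcal M}}\le\frac12\sqrt{\frac{1+\epsilon}{1-\epsilon}\operatorname{tr}\mathcal M}.\qquad∎$$
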